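# The probability content of density level sets estimated at a fixed probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

To cluster at a fixed probability $p$, one cuts a kernel density estimate $\hat f_n$ at an empirical quantile of $\hat f_n(X_1),\dots,\hat f_n(X_n)$. The resulting level set contains a proportion $p$ of the sample. We ask whether it contains a proportion $p$ of the population when nothing is assumed on the distribution or on the bandwidth. It may not, but we give a correction of the threshold, without tuning parameter or sample splitting, for which it does. The error is of order $n^{-1/3}$ on average over $p$ and $n^{-1/5}$ uniformly in $p$, with constants that do not depend on the distribution, the dimension, the kernel or the bandwidth. The same bounds hold for the training-conditional coverage of full conformal sets built on $\hat f_n$. For both families of sets, we prove matching lower bounds on the deviation probabilities. For the Epanechnikov kernel, we also bound the conformal error by a multiple of $(\log n/n)^{1/3}$ at each prescribed $p$.

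*Index Terms* — Kernel estimate; Density level sets; Probability content; Conformal prediction; Clustering.

*AMS Classification* — 62G07, 62G15, 62H30.

## 1 Introduction

Since Hartigan (1975), the clusters of a population have often been identified with the connected components of an upper level set of its density. A density level has no direct meaning for the user, so it is customary to specify the probability $p$ of the level set instead.

Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$ on $\mathbb R^d$, and set
$$\hat f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad \mathscr L_n(t)=\{\hat f_n\ge t\}.$$
Following Hyndman (1996), Cadre, Pelletier and Pudlo (hereafter CPP) take as threshold the empirical $(1-p)$-quantile $t_n^{(p)}$ of the values $\hat f_n(X_i)$, and cluster the observations lying in $\mathscr L_n(t_n^{(p)})$.

The interpretation of $p$ requires that $\mu(\mathscr L_n(t_n^{(p)}))$ be close to $p$. This is not automatic, because the same observations shape the set and measure it. The existing analyses of level sets with a given probability content impose regularity on the density near the relevant level; see Baillo et al. (2001), Cadre (2006), Rinaldo et al. (2012), and Lemma 6.3 in CPP. However, the simulations of CPP contain a suggestive observation: an oversmoothed estimate gave poor thresholds, yet extracted almost the same observations. Ranks may thus be more reliable than values, which leads to our question.

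*Can a level set of $\hat f_n$ be given probability $p$ from the same sample, whatever the distribution and however badly the bandwidth is chosen?*

**Correction of the threshold.** We show that it can. The threshold is a repeated quantile of pairwise averages of the $\hat f_n(X_i)$, each corrected by one kernel evaluation. The probability of an error larger than $\delta$ is at most $C(n\delta^3)^{-1/2}$ on average over $p$. The probability of such an error at some $p$ is at most $C(n\delta^5)^{-1/2}$. The constant $C$ is absolute (Theorem 2.1). As a consequence, for a compactly supported kernel, an arbitrary density and $h\to0$, the uncorrected sets have asymptotically the right probabilities if and only if $nh^d\to\infty$ (Corollary 2.2).

**Conformal level sets.** Lei et al. (2013) replace $\mathscr L_n(t_n^{(p)})$ by a full conformal set, whose *expected* probability is controlled for every $\mu$. This does not control the probability of the set actually obtained, and Bian and Barber (2023) show that no such control exists for general conformity scores. The positive results of Liang and Barber (2025) and Amann (2025) assume that the values of the score are stable. In addition, they either enlarge the set or assume that the score has a bounded density. Another route is to calibrate on a separate sample; see Vovk (2012) and Ohn (2026).

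For kernel density scores, we prove that none of this is needed: the two bounds above hold for the unmodified conformal sets (Theorem 3.1). They are attained, for both families of sets, by smooth densities (Theorem 4.1).

**Method.** The comparison of $\hat f_n(x)$ with $\hat f_n(y)$ is the sign of a sum of i.i.d. variables. Such a sign is stable under resampling whatever the law of the terms (Peres, 2004; Blais et al., 2010). Anti-concentration was used in this spirit by Devroye and Wagner (1979), who obtained a root mean squared error of order $n^{-1/4}$ for the deleted error estimate of kernel classifiers. We combine it with a dyadic decomposition, similar to that of Bousquet et al. (2020), which we bound in $L^1$ at fine scales and in $L^2$ at coarse scales.

Sections 2 and 3 state the results for level sets and for conformal sets. Section 4 describes the example showing that the bounds are sharp. The proofs occupy Sections 5 to 7, and the Appendix gathers the facts needed on sums of i.i.d. variables.

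## 2 Probability content of the level sets

### 2.1 Notations

Unless otherwise stated, $\mu$ is any probability measure on $\mathbb R^d$, $n\ge2$, $h>0$ is nonrandom, and $K$ is any even real Borel function. We write $\mu_n$ for the empirical measure and
$$\kappa(x,z)=\frac1{nh^d}K\Big(\frac{x-z}h\Big),\qquad \kappa_0=\frac{K(0)}{nh^d}.$$
Multiplying $\kappa$ by a positive number changes none of the estimated sets below. The letters $c,C$ denote positive absolute constants, and $C_K$ denotes a constant depending only on $K$ and $d$. Their values may change from line to line.

Let $I^-=(0;\infty)$ and $I^+=[0;\infty)$. For $p\in(0;1)$, let $Q_p(a_i:i\le n)$ be the $(\lfloor np\rfloor+1)$-th largest of $a_1,\dots,a_n$. Thus
$$Q_p(a_i:i\le n)-t\in I^\pm\iff\#\{i:a_i-t\in I^\pm\}>np,\tag{2.1}$$
and $t_n^{(p)}=Q_p(\hat f_n(X_i):i\le n)$. We define
$$T_{ij}=\frac{\hat f_n(X_i)+\hat f_n(X_j)}2-\kappa_0+\kappa(X_i,X_j),\qquad
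\tilde t_n^{(p)}=Q_p\big(Q_p(T_{ij}:j\le n):i\le n\big).$$
The nested quantiles are modelled on the repeated medians of Siegel (1982). Without the term $\kappa(X_i,X_j)-\kappa_0$, they would return exactly $t_n^{(p)}$.

If $\hat f_n$ is constant on a set of positive probability, there may be no level set of probability $p$. We therefore measure the error of a threshold $t$ by
$$e(p,t)=\operatorname{dist}\Big(p,\ \big[\mu(\hat f_n>t);\,\mu(\hat f_n\ge t)\big]\Big),$$
and we set $e_n(p)=e(p,\tilde t_n^{(p)})$. When $\mu(\hat f_n=t)=0$, as is the case if $K$ is Gaussian and $\mu$ has a density, $e(p,t)$ is simply $|\mu(\mathscr L_n(t))-p|$.

### 2.2 Behavior of $\mathscr L_n(\tilde t_n^{(p)})$

**Theorem 2.1.** *For all $\mu$, $d$, $K$, $h$, $n$ and $\delta>0$,*
$$\int_0^1\mathbb P\big(e_n(p)>\delta\big)\,\mathrm dp\le\frac C{\sqrt{n\delta^3}},\qquad
\mathbb P\Big(\sup_pe_n(p)>\delta\Big)\le\frac C{\sqrt{n\delta^5}}.\tag{2.2}$$
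*In particular, $\mathbb E\int_0^1e_n(p)\,\mathrm dp\le Cn^{-1/3}$ and $\mathbb E\sup_pe_n(p)\le Cn^{-1/5}$.*

The second bound covers all the levels of a dendrogram at once, and allows $p$ to be chosen after looking at the data.

### 2.3 Behavior of $\mathscr L_n(t_n^{(p)})$

**Assumption 1 [on $K$]** We have $K(0)>0$ and $0\le K\le K(0)$. The kernel is continuous at $0$ and tends to $0$ at infinity.

Under this assumption, the monotonicity of $Q_p$ gives
$$t_n^{(p)}-\kappa_0\le\tilde t_n^{(p)}\le t_n^{(p)}.\tag{2.3}$$
The correction is thus too small to affect the rate obtained for the threshold in Corollary 2.2 of CPP. Conversely, (2.3) transfers Theorem 2.1 to their estimate.

**Corollary 2.2.** *Suppose that Assumption 1 holds.*

*(i) With probability at least $1-C(n\delta^5)^{-1/2}$, we have for all $p\in(0;1)$*
$$\mu\big(\hat f_n>t_n^{(p)}\big)\le p+\delta\quad\text{and}\quad\mu\big(\hat f_n\ge t_n^{(p)}-\kappa_0\big)\ge p-\delta.$$

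*(ii) Suppose also that $K$ has compact support, that $\mu$ has a density, and that $h=h_n\to0$. Then*
$$\sup_p\big|\mu(\mathscr L_n(t_n^{(p)}))-p\big|\xrightarrow{\mathbb P}0\iff nh_n^d\to\infty.$$

Neither endpoint of (2.3) can replace $\tilde t_n^{(p)}$ in Theorem 2.1. The upper one fails when $h$ is very small. The lower one fails when $\mu$ is carried by a sufficiently small ball, since then $\mu(\hat f_n>t_n^{(p)}-\kappa_0)=1$ for all $p$. For certain kernels, however, it suffices to choose between the two, at the price of constants that depend on the dimension.

**Assumption 2 [on $K$]** The kernel has compact support and coincides with a polynomial near $0$.

This covers the Epanechnikov, biweight and uniform kernels. Set
$$\varepsilon_n=(\log n/n)^{1/3},\qquad\nu_n=\varepsilon_n^{-2},\qquad
\bar t_n^{(p)}=t_n^{(p)}-\kappa_0\mathbf 1\{t_n^{(p)}\le\nu_n\kappa_0\}.$$
The switch is analogous to the one between Good–Turing and empirical estimates for discrete laws (Drukh and Mansour, 2005).

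**Theorem 2.3.** *Suppose that Assumptions 1 and 2 hold. Then, for all $\mu$, $h$ and $n$,*
$$\mathbb P\Big(\sup_pe(p,\bar t_n^{(p)})>C_K\varepsilon_n\Big)\le\frac{C_K}n.$$

## 3 Probability content of the conformal sets

### 3.1 Notations

For $y\in\mathbb R^d$, let
$$\pi_n^\pm(y)=\frac1n\#\big\{i:\hat f_n(X_i)+\kappa(X_i,y)-\hat f_n(y)-\kappa_0\in I^\pm\big\}.$$
These are the normalized ranks of $y$ once it has been added to the sample, with ties resolved either way. The conformal set of Lei et al. (2013) is $\mathscr C_n(p)=\{\pi_n^-\le p\}$, up to a rounding of $p$ of order $1/n$. Its error is
$$e_n^{\rm c}(p)=\operatorname{dist}\Big(p,\ \big[\mu(\pi_n^+\le p);\,\mu(\pi_n^-\le p)\big]\Big),$$
which equals $|\mu(\mathscr C_n(p))-p|$ in the absence of ties.

### 3.2 Behavior of $\mathscr C_n(p)$

**Theorem 3.1.** *For all $\mu$, $d$, $K$, $h$, $n$ and $\delta>0$, the inequalities (2.2) hold with $e_n^{\rm c}$ in place of $e_n$.*

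The proofs of Theorems 2.1 and 3.1 use only that $\kappa$ is symmetric and constant on the diagonal. They therefore apply in any measurable space. Under Assumption 2, the average over $p$ can be removed at the cost of a logarithm.

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold, and let $\mu$, $h$ and $n$ be arbitrary. With probability at least $1-C_K/n$, we have $\mu(\mathscr C_n(p))\ge p-C_K\varepsilon_n$ for all $p$. Moreover, for every $p\in(0;1)$,*
$$\mathbb E\,e_n^{\rm c}(p)\le C_K(\log n/n)^{1/3}.$$

## 4 An example: clusters of equal size

Consider $N$ small and distant clusters, each of probability $1/N$. If two of them receive the same number of observations, both enter the estimated set as soon as there is room for one. This creates an error of order $1/N$ on an interval of values of $p$ whose length is also of order $1/N$. The expected number of such coincidences is of order $\sqrt{N^5/n}$, which accounts for both exponents in (2.2).

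**Theorem 4.1.** *Suppose that Assumption 1 holds. There is an absolute constant $n_0$ such that, for all $n\ge n_0$, $h>0$ and $\delta\in(0;1/12]$, some $C^\infty$ density satisfies*
$$\int_0^1\mathbb P\big(e_n(p)>\delta\big)\,\mathrm dp\ge c\min\Big(1,\frac1{\sqrt{n\delta^3}}\Big),$$
*and some $C^\infty$ density satisfies*
$$\mathbb P\Big(\sup_pe_n(p)>\delta\Big)\ge c\min\Big(1,\frac1{\sqrt{n\delta^5}}\Big).$$
*The same holds with $e_n^{\rm c}$ in place of $e_n$.*

The worst-case orders $n^{-1/3}$ and $n^{-1/5}$ are therefore exact for every kernel satisfying Assumption 1, in every dimension and at every bandwidth. The last bound of Theorem 3.2 is sharp up to the logarithm.

These lower bounds concern the two families of sets studied here, not all possible thresholds. For a general kernel, we do not determine $\sup_{\mu,p}\mathbb E\,e_n^{\rm c}(p)$ beyond placing it between $n^{-1/3}$ and $n^{-1/5}$.

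## 5 Proof of Theorems 2.1 and 3.1: stability of the ranks

### 5.1 Auxiliary results

**Proposition 5.1.** *Let $Z_1,\dots,Z_N$ be i.i.d. with law $\mu$, where $N\ge2$. Let $g$ be a real Borel function, let $I$ be a half-line, and set $A_i=\{x:\sum_{j\ne i}g(x,Z_j)\in I\}$. Then, for all $\delta>0$,*
$$\mathbb P\Big(\Big|\frac1N\sum_{i=1}^N\mathbf 1\{Z_i\in A_i\}-\mu(A_1)\Big|>\delta\Big)\le\frac C{\sqrt{N\delta^3}}.$$

**Proof.** We may assume that $N^{-1/3}\le\delta\le1$. Let $Z'_1,Z'_2,\dots$ be further independent copies. For a nonempty $B\subset\{1,\dots,N\}$, set
$$A_B=\Big\{x:\sum_{j\notin B}g(x,Z_j)+\sum_{l<|B|}g(x,Z'_l)\in I\Big\}.$$
This sum always has $N-1$ terms. Let $D_m$ be the average, over all $B$ with $|B|=m$, of
$$\frac1m\sum_{i\in B}\big(\mathbf 1\{Z_i\in A_B\}-\mu(A_B)\big).$$
For $m\le m'$, the difference $D_m-D_{m'}$ is the average, over all pairs $B\subset B'$ of sizes $m$ and $m'$, of
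$$\frac1m\sum_{i\in B}\Big(\varphi(Z_i)-\int\varphi\,\mathrm d\mu\Big),\qquad\varphi=\mathbf 1_{A_B}-\mathbf 1_{A_{B'}}.$$
The function $\varphi$ is independent of $(Z_i)_{i\in B}$. The sums defining $A_B$ and $A_{B'}$ differ by the resampling of $m'-m$ terms, so Lemma A.2-(i) gives $\mathbb E\mu(A_B\Delta A_{B'})\le C\sqrt{m'/N}$. Conditioning on $\varphi$ and using convexity, we obtain
$$\mathbb E|D_m-D_{m'}|\le C\sqrt{m'/N},\qquad\mathbb E(D_m-D_{m'})^2\le\frac Cm\sqrt{m'/N}.$$
We also have $\mathbb ED_N^2\le1/N$. Summing the $L^2$ norms along the sequence $m,2m,4m,\dots$, stopped at $N$, yields $\mathbb ED_m^2\le C/\sqrt{mN}$.

The difference in the statement equals
$$D_m+(D_1-D_m)+\frac1N\sum_i\big(\mu(A_i)-\mu(A_1)\big).$$
The last term has $L^1$ norm at most $C/\sqrt N$, again by Lemma A.2-(i). Hence the probability is at most
$$\frac C{\delta^2\sqrt{mN}}+\frac C\delta\sqrt{\frac mN},$$
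and we take $m=\lceil1/\delta\rceil$. □

For a function $F$ depending on the sample, define the population ranks
$$\rho_F^\pm(y)=\mu\{x:F(x)-F(y)\in I^\pm\}.$$
Let $Y\sim\mu$ and let $\theta$ be uniform on $[0;1]$, independent of each other and of the sample. By the randomized probability integral transform,
$$U=(1-\theta)\rho_F^-(Y)+\theta\rho_F^+(Y)\tag{5.1}$$
is uniform under $\mathbb P_n$, the conditional probability given the sample.

**Lemma 5.2.** *Let $\pi^-\le\pi^+$ be measurable functions of $y$ and of the sample. Suppose that, for all $y$ and all $\delta>0$,*
$$\mathbb P\big(|\pi^\pm(y)-\rho_F^\pm(y)|>\delta\big)\le C/\sqrt{n\delta^3}.\tag{5.2}$$
*Then the distance $e(p)$ from $p$ to $[\mu(\pi^+\le p);\mu(\pi^-\le p)]$ satisfies (2.2).*

**Proof.** Let $R=\max_\pm|\pi^\pm(Y)-\rho_F^\pm(Y)|$. Then $\pi^+(Y)\ge U-R$ and $\pi^-(Y)\le U+R$. Therefore
$$e(p)\le\mathbb P_n(|U-p|\le R)\le2\delta+\mathbb P_n(|U-p|\le R,\ R>\delta).$$
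By Markov's inequality and (5.2),
$$\mathbb P\Big(\sup_pe(p)>3\delta\Big)\le\frac{\mathbb P(R>\delta)}\delta\le\frac C{\sqrt{n\delta^5}}.$$
Integrating in $p$ instead gives
$$\int_0^1\mathbb P(e(p)>3\delta)\,\mathrm dp\le\frac2\delta\,\mathbb E\big[R\,\mathbf 1\{R>\delta\}\big]\le\frac C{\sqrt{n\delta^3}}.\qquad\square$$

### 5.2 Proof of Theorem 3.1

Fix $y$ and set
$$g(x,z)=\kappa(x,z)-\kappa(y,z).\tag{5.3}$$
Then
$$\sum_{j\ne i}g(X_i,X_j)=\hat f_n(X_i)-\kappa_0-\hat f_n(y)+\kappa(y,X_i).\tag{5.4}$$
Proposition 5.1 with $I=I^\pm$ is thus exactly (5.2) for $\pi_n^\pm$ and $F=\hat f_n-\kappa(\cdot,X_1)$. Lemma 5.2 concludes the proof. □

### 5.3 Proof of Theorem 2.1

Let $d_i^\pm(y)=\#\{j:T_{ij}-\hat f_n(y)\in I^\pm\}$. Define $n\tilde\pi^\pm(y)$ as the largest $k\in\{0,\dots,n\}$ such that $d_i^\pm(y)\ge k$ for at least $k$ indices $i$. Applying (2.1) twice gives
$$\{\hat f_n\ge\tilde t_n^{(p)}\}=\{\tilde\pi^-\le p\},\qquad\{\hat f_n>\tilde t_n^{(p)}\}=\{\tilde\pi^+\le p\}.$$
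By Lemma 5.2, it suffices to prove (5.2) for $\tilde\pi^\pm$ and $F=\hat f_n$. Fix $y$ and a sign, and drop both from the notation. We may assume that $n^{-1/3}\le\delta\le1$.

Let $X_0$ be an additional observation, and let $g$ be given by (5.3). For distinct $i,j\in\{1,\dots,n\}$, set
$$W_i=\sum_{0\le l\le n,\ l\ne i}g(X_i,X_l),\qquad W_{ij}=W_i+g(X_i,X_j)-g(X_i,X_0).$$
By (5.4),
$$W_{ij}=\hat f_n(X_i)-\kappa_0+\kappa(X_i,X_j)-\hat f_n(y)+\kappa(y,X_i)-\kappa(y,X_j).$$
The last two terms cancel upon symmetrization, which is the reason for the definition of $T_{ij}$:
$$T_{ij}-\hat f_n(y)=\tfrac12(W_{ij}+W_{ji}).\tag{5.5}$$

Let $E=\{1\le i\le n:W_i\in I\}$. Proposition 5.1, applied to $X_0,\dots,X_n$, gives
$$\mathbb P\Big(\Big|\frac{|E|}n-\rho_{\hat f_n}\Big|>\delta+\frac1n\Big)\le\frac C{\sqrt{n\delta^3}}.\tag{5.6}$$
It remains to compare $n\tilde\pi$ with $|E|$. Set $m=\lceil n\delta\rceil$ and
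$$B_i=\{j\in\{1,\dots,n\}\setminus\{i\}:\mathbf 1_I(W_{ij})\ne\mathbf 1_I(W_i)\}.$$
Conditionally on $X_i$, Lemma A.2-(ii) yields $\mathbb P(|B_i|\ge k)\le C/\sqrt k$. Hence $\mathbb E\min(|B_i|,m)\le C\sqrt m$.

Let $J_1=\{i:|B_i|\ge m\}$. Let $J_2$ be the set of indices that belong to $B_j$ for at least $m$ indices $j\notin J_1$, and let $J=J_1\cup J_2$. Then
$$m|J|\le m|J_1|+\sum_{j\notin J_1}|B_j|=\sum_j\min(|B_j|,m),$$
so that
$$\mathbb P(|J|>m)\le Cn\,m^{-3/2}\le C/\sqrt{n\delta^3}.\tag{5.7}$$

Suppose that $|J|\le m$, and let $i\notin J$. All but at most $3m$ indices $j$ satisfy $j\ne i$, $j\notin B_i$ and $i\notin B_j$. Both $I$ and its complement are convex. For such $j$, (5.5) therefore shows that $T_{ij}-\hat f_n(y)$ lies in $I$ if $i,j\in E$, and outside $I$ if $i,j\notin E$. Consequently,
$$d_i\ge|E|-3m\quad\text{for }i\in E\setminus J,\qquad d_i\le|E|+3m\quad\text{for }i\notin E\cup J.$$
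Since $|E\setminus J|\ge|E|-m$ and $|E\cup J|\le|E|+m$, it follows that $\big|n\tilde\pi-|E|\big|\le3m$. With (5.6) and (5.7), this gives $\mathbb P(|\tilde\pi-\rho_{\hat f_n}|>8\delta)\le C/\sqrt{n\delta^3}$, as required. The bounds on the expectations follow by integrating (2.2) in $\delta$. □

### 5.4 Proof of Corollary 2.2

Assertion (i) follows from (2.2) and (2.3). For (ii), let $f$ be the density of $\mu$. Choose $r,r'>0$ such that $K\ge K(0)/2$ on the ball $B(0,r)$ and $K=0$ outside $B(0,r')$.

Suppose that $nh_n^d\to\infty$. By (i), it suffices to show that $w_n=\sup_t\mu(t-\kappa_0\le\hat f_n\le t)$ tends to $0$ in probability. We have
$$\mathbb Ew_n^2\le\iint\mathbb P\big(|\hat f_n(x)-\hat f_n(y)|\le\kappa_0\big)\,\mathrm d\mu(x)\,\mathrm d\mu(y).$$
Let $x$ be a Lebesgue point of $f$ with $f(x)>0$, and let $y\ne x$. For large $n$, the variable $\kappa(x,X_1)-\kappa(y,X_1)$ vanishes with probability at least $1/2$. It is at least $\kappa_0/2$ with probability at least $q_n=\mu(B(x,rh_n))$. By (A.1) with $\ell=\kappa_0/4$, the integrand is at most $C/\sqrt{nq_n}$, which tends to $0$. We conclude by dominated convergence.

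Suppose now that $nh_n^d$ is bounded along a subsequence. Along it, the Lebesgue differentiation theorem and Fatou's lemma give
$$\liminf\mathbb E\mu(\hat f_n=0)\ge\liminf\int\big(1-\mu(B(x,r'h_n))\big)^n\mathrm d\mu(x)>0.$$
Since $t_n^{(p)}\ge\kappa_0>0$, convergence fails for $p$ close to $1$. □

## 6 Proof of Theorems 2.3 and 3.2: locally polynomial kernels

### 6.1 Auxiliary results

In this section, Assumptions 1 and 2 hold, and $C$ may depend on $K$ and $d$. We may thus suppose that $n$ is large. We rescale $\kappa$ so that $\kappa_0=1$, and write $S=\hat f_n$, $\varepsilon=\varepsilon_n$ and $\nu=\nu_n$. Note that
$$\nu/n=\varepsilon/\log n,\qquad\sqrt\nu/n=\varepsilon^2/\log n.\tag{6.1}$$

Partition $\mathbb R^d$ into a grid of cubes of side $rh$. Here $r=r(K)$ is so small that, for $x,z$ in the same cube, $\kappa(x,z)$ is at least $1/2$ and is given by the polynomial of Assumption 2. For a cube $A$, let $A^+$ be the union of the cubes within distance $r'h$ of $A$, where $K$ vanishes outside $B(0,r')$. The cubes can be given $C$ colors so that the sets $A^+$ of each color are disjoint.

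**Proposition 6.1.** *With probability at least $1-C/n$, we have for both signs*
$$\big|\mu_n(S-t\in I^\pm)-\mu(S-t\in I^\pm)\big|\le C\varepsilon\quad\text{for all }t\ge\nu,\tag{6.2}$$
$$\big|\mu_n(S-1-t\notin I^\pm)-\mu(S-t\notin I^\pm)\big|\le C\varepsilon\quad\text{for all }t\le\nu.\tag{6.3}$$

**Proof.** Replace the sample by a Poisson process of intensity $n\mu$, each point still having mass $1/n$ under $\mu_n$. This process has exactly $n$ points with probability at least $c/\sqrt n$. It is therefore enough to bound the probability of failure by $Cn^{-2}$.

*Step 1: one cube.* Let $N_A$ be the number of points in $A$, and set
$$V_A=\sup_{J\text{ half-line}}\big|(\mu_n-\mu)(A\cap\{S\in J\})\big|.$$
Given $N_A$ and the points outside $A$, the points in $A$ are i.i.d. Moreover, the restriction of $S$ to $A$ is a fixed function plus a polynomial of bounded degree. The sets $A\cap\{S\in J\}$ then lie in a fixed class of VC dimension at most $C$.

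For such a class and $m$ i.i.d. points, the supremum of the centered counts has $L^{12}$ norm at most $C\sqrt m$ (van der Vaart and Wellner, 1996, Section 2.6 and Theorem 2.14.1). Adding the fluctuation of $N_A$, we obtain
$$\|V_A\|_{L^2}^2\le C\mu(A)/n,\qquad\|V_A\|_{L^{12}}^2\le C(n\mu(A)+1)/n^2.\tag{6.4}$$
The variable $V_A$ depends only on the points in $A^+$, so these variables are independent within each color.

*Step 2: high thresholds.* Let $\mathscr P$ be the family of cubes with $n\mu(A^+)\ge\nu/8$. It has at most $Cn/\nu$ members. For $A\notin\mathscr P$, the Poisson tail bound shows that $A^+$ contains at least $\nu$ points with probability at most $n\mu(A^+)2^{1-\nu}$. Thus, with probability at least $1-Cn2^{-\nu}$, we have $S<\nu$ outside the cubes of $\mathscr P$. The left side of (6.2) is then at most $V=\sum_{A\in\mathscr P}V_A$.

By (6.4) and the Cauchy–Schwarz inequality, $\mathbb EV\le C/\sqrt\nu=C\varepsilon$. The Marcinkiewicz–Zygmund inequality, applied to each color, gives $\|V-\mathbb EV\|_{L^{12}}\le C/\sqrt n$. Hence
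$$\mathbb P(V>\mathbb EV+\varepsilon)\le C(n\varepsilon^2)^{-6}\le Cn^{-2}.$$

*Step 3: one low threshold.* With probability at least $1-ne^{-\nu}$, each cube with $n\mu(A)>8\nu$ contains at least $4\nu$ points. Then $S\ge2\nu$ on these cubes, and they do not contribute to (6.3). For the other cubes and for $J\subset(-\infty;\nu]$, set
$$\alpha_A(J)=\mu_n(A\cap\{S-1\in J\}),\qquad\beta_A(J)=\mu(A\cap\{S\in J\}),$$
and let $\alpha,\beta$ be their sums over $A$.

The Mecke formula gives $\mathbb E\alpha_A(J)=\mathbb E\beta_A(J)$. Both variables are bounded by $C\nu/n$, because $\alpha_A(J)>0$ forces $N_A\le2(\nu+1)$. If $J$ is a half-line with endpoint $t$, then
$$|\alpha_A(J)-\beta_A(J)|\le V_A+\mu(A\cap\{t\le S\le t+1\}).$$

Fix $x\in A$, and realize the points in $A$ as the first $N_A$ terms of an i.i.d. sequence. Each of them adds at least $1/2$ to $S(x)$. Given this sequence and the points outside $A$, at most three values of $N_A$ put $S(x)$ in $[t;t+1]$. This event thus has probability at most $C/\sqrt{n\mu(A)}$, and
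$$\mathbb E\big(\alpha_A(J)-\beta_A(J)\big)^2\le C\frac{\mu(A)}n+C\frac{\mu(A)^2}{\sqrt{n\mu(A)}}\le C\mu(A)\frac{\sqrt\nu}n.$$
By (6.1) and Bernstein's inequality, applied to each color,
$$\mathbb P\big(|\alpha(J)-\beta(J)|>C\varepsilon\big)\le Cn^{-3}.\tag{6.5}$$

*Step 4: all low thresholds.* Using the quantiles of the measure $\mathbb E\beta$, split $(-\infty;\nu]$ into at most $C/\varepsilon$ pieces, each being a single point or an open interval $J'$ with $\mathbb E\beta(J')\le\varepsilon$. For such an interval, the variances of the $\beta_A(J')$ sum to at most $C\varepsilon\nu/n$. Bernstein's inequality then gives $\mathbb P(\beta(J')>C\varepsilon)\le Cn^{-3}$.

Apply (6.5) to the open and closed half-lines ending at the splitting points, and take a union bound. Any other half-line $J\subset(-\infty;\nu]$ lies between two of these that differ by one interval $J'$. The monotonicity of $\alpha$ and $\beta$ yields (6.3). □

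### 6.2 Proof of Theorem 2.3

By (2.1), $\mu_n(S>t_n^{(p)})\le p<\mu_n(S\ge t_n^{(p)})$. If $t_n^{(p)}>\nu$, apply (6.2) with $t=t_n^{(p)}$. Otherwise, apply (6.3) with $t=t_n^{(p)}-1$ and take complements. □

### 6.3 Proof of Theorem 3.2

We claim that, on the event of Proposition 6.1,
$$\pi_n^\pm(y)\le\rho_S^\pm(y)+C\varepsilon\quad\text{for all }y.\tag{6.6}$$
Let $t=S(y)$. Since $\kappa\le1$, we have $\pi_n^\pm(y)\le\mu_n(S-t\in I^\pm)$, and (6.2) settles the case $t\ge\nu$. If $t<\nu$, then
$$\pi_n^\pm(y)\le\mu_n(S-1-t\in I^\pm)+\frac1n\#\{i:\kappa(X_i,y)>0,\ S(X_i)\le\nu+1\}.$$
The points counted in the last term lie in at most $C$ cubes, each containing at most $2(\nu+1)$ observations. So (6.6) follows from (6.1) and (6.3).

Set $\Pi=(1-\theta)\pi_n^-(Y)+\theta\pi_n^+(Y)$ and $G(p)=\mathbb P_n(\Pi\le p)$. Then
$$\mu(\pi_n^+\le p)\le G(p)\le\mu(\mathscr C_n(p)).$$
By (5.1) and (6.6), $G(p)\ge p-C\varepsilon$ for all $p$, with probability at least $1-C/n$. This proves the first assertion.

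The variable $(n\Pi+\theta)/(n+1)$ is the randomized rank of one of $n+1$ exchangeable scores, and is therefore uniform on $[0;1]$. Hence $\mathbb EG(p)\le p+1/n$, and
$$\mathbb E\,e_n^{\rm c}(p)\le\mathbb E|G(p)-p|=\mathbb E(G(p)-p)+2\,\mathbb E(p-G(p))_+\le C\varepsilon.\qquad\square$$

## 7 Proof of Theorem 4.1: sharpness of the bounds

### 7.1 Preliminaries

Rescale so that $\kappa_0=1$, and let $N\ge6$. By Assumption 1, there are disjoint balls $A_1,\dots,A_N$ such that
$$|\kappa(x,z)-\mathbf 1\{a=b\}|\le\frac1{10n}\quad\text{for }x\in A_a,\ z\in A_b.$$
Let $\mu$ have a $C^\infty$ density and give mass $1/N$ to each ball. If $M_a$ is the number of observations in $A_a$, then $|\hat f_n-M_a|\le0.1$ on $A_a$. Let $Z$ be the number of values taken by at least two of the $M_a$, and set
$$\Omega=\Big\{\sum_a|M_a-n/N|\le\frac n{8N}\Big\}.$$

**Lemma 7.1.** *On $\Omega$, both $e_n(p)$ and $e_n^{\rm c}(p)$ exceed $1/(2N)$ on a set of values of $p$ of Lebesgue measure at least $Z/(4N)$.*

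**Proof.** Let $v$ be a repeated value. Let $\mathscr U$ be the union of the balls with $M_a\ge v$, let $k$ be their number, and let $u$ be the number of observations in the balls with $M_a>v$. Suppose that $np\ge u+v$.

If $X_i$ and $X_j$ lie in distinct balls with counts at most $v$, then $T_{ij}\le v-0.8$. Hence $Q_p(T_{ij}:j\le n)\le v-0.8$ for all but at most $u$ indices $i$. It follows that $\tilde t_n^{(p)}\le v-0.8$, so that $\mathscr U\subset\{\hat f_n>\tilde t_n^{(p)}\}$.

Next, let $y\in\mathscr U$, and let $X_i$ lie in another ball, with count at most $v$. Then $\hat f_n(X_i)+\kappa(X_i,y)\le v+0.2<\hat f_n(y)+1$. Thus $n\pi_n^+(y)\le u+v$, so that $\mathscr U\subset\{\pi_n^+\le p\}$.

Both errors are therefore at least $k/N-p$. Since $v$ is repeated, we have on $\Omega$
$$\frac{u+v}n\le\mu_n(\mathscr U)-\frac vn\le\frac kN+\frac1{8N}-\frac7{8N}.$$
So both errors exceed $1/(2N)$ whenever $k-3/4\le Np<k-1/2$. Distinct values of $v$ give distinct values of $k$. □

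**Lemma 7.2.** *Let $\eta=\sqrt{N/n}$ and $\Gamma_{ab}=\{M_a=M_b\}$.*

*(i) For distinct unordered pairs, $\mathbb P(\Gamma_{ab}\cap\Gamma_{a'b'})\le\eta^2$.*

*(ii) There are absolute constants $c_0,c_1>0$ such that $\mathbb P(\Gamma_{ab}\cap\Omega)\ge c_1\eta$ whenever $N\le c_0n^{1/3}$.*

**Proof.** *(i)* We may take the pairs to be $\{1,2\}$ and $\{3,b'\}$, with $b'\in\{2,4\}$. Condition on $M_2$, $M_4$, $s=M_1+M_5$ and $s'=M_3+M_6$. Then $M_1$ and $M_3$ are independent symmetric binomial variables, with atoms at most $(s+1)^{-1/2}$ and $(s'+1)^{-1/2}$. By the Cauchy–Schwarz inequality, the probability is at most $\mathbb E(s+1)^{-1}\le N/(2n)$.

*(ii)* Let $s=M_1+M_2+M_3$. By Markov's inequality, with probability at least $1/2$,
$$|s-3n/N|+\sum_{a\ge4}|M_a-n/N|\le2\sqrt{nN}.$$
Since $\sqrt{nN}\le c_0^{3/2}n/N$, this implies for small $c_0$ that $2n/N\le s\le4n/N$, and that $s$ is large.

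Given $(M_a)_{a\ge4}$, Stirling's formula shows that $M_1=M_2=m$ with probability at least $c/s$, for each integer $m$ with $|m-s/3|\le\sqrt s$. These outcomes have total probability at least $c\eta$. On each of them,
$$\sum_a|M_a-n/N|\le2\sqrt{nN}+4\sqrt s\le4\sqrt{nN}\le\frac n{8N},$$
provided $c_0$ is small. □

### 7.2 Proof of Theorem 4.1

We may decrease $c_0$ without changing $c_1$. Take $N=\lfloor\min(1/(2\delta),c_0n^{1/3})\rfloor$, which is at least $6$ for $n\ge n_0$. The variable $Z$ is at least the number of pairs of balls sharing a count that no third ball has. Since $N\eta\le c_0^{3/2}$, Lemma 7.2 gives
$$\mathbb E[Z\mathbf 1_\Omega]\ge\binom N2(c_1\eta-N\eta^2)\ge cN^2\eta.$$
By Lemma 7.1, the integral in the theorem is at least $cN\eta=c\sqrt{N^3/n}$. This is the first bound.

Now take $N=\lfloor\min(1/(2\delta),c_0n^{1/5})\rfloor\ge6$. Since $N^2\eta\le c_0^{5/2}$, Bonferroni's inequality gives
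$$\mathbb P(\Omega\cap\{Z\ge1\})\ge\binom N2c_1\eta-\binom N2^2\eta^2\ge c\sqrt{N^5/n}.$$
The second bound follows from Lemma 7.1. □

## A Auxiliary results on sums of i.i.d. variables

Let $\xi_1,\dots,\xi_N$ be i.i.d. real variables with sum $W$, and let $a$ be a median of $\xi_1$. We use the Kolmogorov–Rogozin inequality (Rogozin, 1961): if $\xi_1$ gives probability at most $1-q$ to each closed interval of length $\ell>0$, then
$$\sup_x\mathbb P(x\le W\le x+\ell)\le C/\sqrt{Nq}.\tag{A.1}$$
Given $b\in\mathbb R$, call an index $j$ *pivotal* if $\xi_j\ne a$ and $|W-b|\le2|\xi_j-a|$.

**Lemma A.1.** *The number $M$ of pivotal indices satisfies $\mathbb P(M\ge k)\le C/\sqrt k$ for $1\le k\le N$. Each index is pivotal with probability at most $C/\sqrt N$.*

**Proof.** Set $q=k/(2N)$, and choose $r\ge0$ such that
$$\mathbb P(|\xi_1-a|>r)\le q\le\mathbb P(|\xi_1-a|\ge r).$$
By Chebyshev's inequality, the probability that at least $k$ indices satisfy $|\xi_j-a|>r$ is at most $2/k$. Outside this event, $M\ge k$ implies that some pivotal index has $0<|\xi_j-a|\le r$. Then $r>0$ and $|W-b|\le2r$.

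A closed interval of length $r/2$ containing $a$ has probability at most $1-q$. One that does not contain $a$ has probability at most $1/2\le1-q$. Hence (A.1) gives $\mathbb P(|W-b|\le2r)\le C/\sqrt k$, which proves the first assertion. The second follows from $\mathbb EM\le C\sqrt N$ and symmetry. □

Assertion (i) below is the noise stability theorem of Peres (2004), in the form given for product measures by Blais et al. (2010). We include its short derivation from Lemma A.1.

**Lemma A.2.** *Let $I$ be an open or closed half-line.*

*(i) If $W'$ is obtained by replacing $m$ given terms of $W$ with independent copies, then $\mathbb P(\mathbf 1_I(W)\ne\mathbf 1_I(W'))\le C\sqrt{m/N}$.*

*(ii) For $k\ge1$, the probability that $\mathbf 1_I(W+\xi_j-\xi_1)\ne\mathbf 1_I(W)$ for at least $k$ indices $j$ is at most $C/\sqrt k$.*

**Proof.** Let $b$ be the endpoint of $I$. If $\mathbf 1_I(w)\ne\mathbf 1_I(w')$, then $w\ne w'$, and both $w$ and $w'$ are within $|w-w'|$ of $b$.

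*(i)* Let $m=1$. If the indicators differ, then whichever of the two exchanged terms is farther from $a$ is pivotal in its own sum. This has probability at most $C/\sqrt N$. For general $m$, form $\lfloor N/m\rfloor$ blocks of $m$ terms, one of which is the replaced block. Condition on the remaining terms, and apply the case $m=1$ to the block sums.

*(ii)* We may assume that $k\le N$. If the indicators differ for $j$, then $j$ or $1$ is pivotal. The probability is therefore at most $\mathbb P(M\ge k)+C/\sqrt N\le C/\sqrt k$. □

## References

Amann, N. (2025). Conditional validity and a fast approximation formula of full conformal prediction sets. arXiv:2508.05272.

Baillo, A., Cuesta-Albertos, J., and Cuevas, A. (2001). Convergence rates in nonparametric estimation of level sets. *Statist. Probab. Lett.*, 53:27–35.

Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electron. J. Stat.*, 17:2044–2066.

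Blais, E., O'Donnell, R., and Wimmer, K. (2010). Polynomial regression under arbitrary product distributions. *Machine Learning*, 80:273–294.

Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *Proc. Conference on Learning Theory*, 610–626.

Cadre, B. (2006). Kernel estimation of density level sets. *J. Multivariate Anal.*, 97:999–1023.

Cadre, B., Pelletier, B., and Pudlo, P. Clustering by estimation of density level sets at a fixed probability. Preprint.

Devroye, L. and Wagner, T. (1979). Distribution-free performance bounds for potential function rules. *IEEE Trans. Inform. Theory*, 25:601–604.

Drukh, E. and Mansour, Y. (2005). Concentration bounds for unigram language models. *J. Mach. Learn. Res.*, 6:1231–1264.

Hartigan, J. (1975). *Clustering Algorithms*. Wiley, New York.

Hyndman, R. (1996). Computing and graphing highest density regions. *The American Statistician*, 50:120–126.

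Lei, J., Robins, J., and Wasserman, L. (2013). Distribution-free prediction sets. *J. Amer. Statist. Assoc.*, 108:278–287. Earlier version: arXiv:1111.1418.

Liang, R. and Barber, R. F. (2025). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. *Ann. Statist.*, 53.

Ohn, I. (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.

Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.*, 6:94–97.

Siegel, A. F. (1982). Robust regression using repeated medians. *Biometrika*, 69:242–244.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *Proc. Asian Conference on Machine Learning*, 475–490.
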